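\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\none}[1]{\lVert #1\rVert_1}
\newcommand{\nphi}[1]{\lVert #1\rVert_\phi}

\title{Uniform-in-Time Stability of Physics-Constrained Neural Operators for Reservoir Flow without Contraction}
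\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Etienam et al.\ bound the rollout error of a physics-informed neural operator (PINO) by $\eps/(1-\rho)$. They assume a coercive residual and a dissipative simulator, and argue that the learned operator inherits a contraction factor $\rho<1$. They leave the non-coercive, capillary-free case open. We treat that case for the fully coupled, fully implicit upwind scheme for incompressible three-phase flow without gravity, on a fixed grid, under well schedules that end in waterflooding.

\textbf{(1) Stability without contraction.}
If the predictions have residuals $r_n$, their error is at most $Cz_n$ for all $n$, where $z_{n+1}+\kappa z_{n+1}^m=z_n+r_n$ and $m$ is the larger hydrocarbon Corey exponent. Residuals of size $\eps$ thus give error $O(\min\{n\eps,\eps^{1/m}\})$. The learned operator need not even be continuous. For small timesteps the bound holds for every initial state. For arbitrary timesteps it holds, as a shadowing statement, for almost every initial state.

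\textbf{(2) Sharpness.}
The bound is attained on every grid. Our hypothesis on the flow pattern, that single-phase flow leaves no cell stagnant, is necessary. For $m>1$, every $\rho$-contraction with uniform one-step error $\eps$ has $\eps/(1-\rho)\ge c\,\eps^{1/m}$, so the contraction bound is never of better order than ours.

\textbf{(3) Rates in the physics weight.}
Up to approximation error, a PINO minimizer with weight $\lambda_R$ and horizon $T$ has residual $O(\min\{T/\lambda_R,\lambda_R^{-m/(2m-1)}\})$. This rate is optimal and improves on $\lambda_R^{-1/2}$. In the coercive, contractive setting it yields a corrected spectral bound, with exponent above $1/2$ for sufficiently smooth classes.
\end{abstract}

% ============================================================
\section{Introduction}
% ============================================================

\subsection{Motivation}

A sequential reservoir surrogate is applied to its own output many times, so its value depends on how one-step errors accumulate. PINO training \cite{pino} adds a residual of the governing equations to the loss. The residual can be evaluated without running the simulator. We ask what it guarantees over an arbitrarily long horizon.

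The main stability result of Etienam et al.\ \cite[Theorems 6.5--6.7]{source} answers this in two stages. For a coercive residual and a simulator with contraction rate $\rho_\cF<1$, the trained Jacobian is asserted to have norm at most $\rho=\rho_\cF+C\lambda_R^{-1/2}$. Once $\rho<1$, a one-step error $\eps$ leads to rollout error at most $\eps/(1-\rho)$. Extending the theorem to non-coercive residuals, such as those without capillarity, is posed there as future work (b).

\subsection{The non-contractive problem and its mathematical challenges}

Later work on this problem also relies on contraction. In \cite[Theorem 2.4 and Proposition 2.5]{followup} the learned operator inherits it from the scheme when the residual defect is zero or small enough. Other approaches build spectral stability into the architecture \cite{mpno} or regularize the sensitivity of the residual \cite{stablepde}. Residual-to-error estimates under a stability hypothesis on the equation are developed in \cite{deryck,qiu}. Without strict contraction, El Kabid, Bayen and Piccoli \cite[Lemma 3]{elkabid} control learned schemes for scalar one-dimensional conservation laws, with a bound that grows polynomially in the horizon. We know of no earlier horizon-independent bound for the coupled multiphase scheme that does not assume contraction.

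There are three obstacles. First, Corey mobilities have zero slope at residual saturation, so the simulator is not a contraction in any norm (Proposition~\ref{prop:nocontr}). Second, saturation errors change the pressure and hence the fluxes, so the scalar $L^1$ theory does not apply directly. Third, changes of well controls can reverse the flow, which rules out weights adapted to a single flow direction.

Our main observation is that the pressure feedback is proportional to the hydrocarbon mobility along the \emph{true} trajectory. This quantity is summable in time, because the reservoir holds a finite amount of hydrocarbon. The total amplification is therefore bounded, although single steps need not contract.

Several of our tools are classical. We use the $L^1$ estimate for monotone schemes \cite{cm}, the ordering of cells by pressure \cite{kwok}, and input-to-state Lyapunov functions \cite{jiang}. Our no-stagnation condition is a form of outflow connectivity for compartmental systems \cite{como,wiersdalen}. H\"older shadowing near nonhyperbolic fixed points appears in \cite{petrov}. The $O(1/\lambda)$ constraint violation of quadratic penalties is well known in regular optimization problems \cite{bertsekas}.

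\subsection{Overview of contributions}

\begin{enumerate}[(i)]
\item \textbf{A common Lyapunov norm} (Section~\ref{sec:drain}). We construct one norm that decreases along the coupled scheme under arbitrary switching among waterflood controls.
\item \textbf{Uniform-in-time rollout bound} (Section~\ref{sec:rollout}). Theorem~\ref{thm:main}, our main result, needs no coercivity assumption, no contraction and no regularity of the surrogate.
\item \textbf{Matching lower bounds} (Section~\ref{sec:sharp}). The estimate is attained, the no-stagnation condition is necessary, and the contraction bound cannot do better.
\item \textbf{Optimal PINO rates} (Section~\ref{sec:pino}). These hold for every $\lambda_R>0$, both for our scheme and in the abstract setting of \cite{source}. We also show that the spectral bound of \cite{source} needs further hypotheses, and we prove a version that includes them.
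\end{enumerate}

% ============================================================
\section{Mathematical Preliminaries}
% ============================================================

\subsection{Grids, saturations, and controls}

The cells $i\in I=\{1,\dots,N\}$ have pore volumes $\omega_i>0$. An extra vertex $0$ represents the producers, which operate at a common bottom-hole pressure, normalized to zero. For cell fields we write
\[
\none{v}=\sum_i\omega_i|v_i|,\qquad \nphi{v}^2=\sum_i\omega_iv_i^2,
\]
summing also over components when there are several. The symbol $|v|$ denotes the entrywise absolute value. Saturations are normalized to their movable range and lie in
\[
\cS=\{s=(s_o,s_g)\in[0,1]^{2N}:s_o+s_g\le1\},\qquad s_w:=1-s_o-s_g.
\]

\begin{assumption}[Corey-type mobilities]\label{ass:corey}
The mobilities $\Lambda_\alpha:[0,1]\to[0,\infty)$, $\alpha\in\{w,o,g\}$, are Lipschitz and nondecreasing, and vanish exactly at $0$. There are $m_o,m_g\ge1$ and $0<k_1\le k_2$ such that
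\[
k_1m_\alpha t^{m_\alpha-1}\le\Lambda_\alpha'(t)\le k_2m_\alpha t^{m_\alpha-1}
\quad\text{for a.e. }t,\quad\alpha\in\{o,g\}.
\]
We put $m=\max\{m_o,m_g\}$.
\end{assumption}

This assumption is in force throughout. It gives $k_1t^{m_\alpha}\le\Lambda_\alpha(t)\le k_2t^{m_\alpha}$ for oil and gas. The total mobility $\Lambda_\tot(s)=\sum_\alpha\Lambda_\alpha(s_\alpha)$ is at least $\Lambda_{\min}:=\min_\alpha\Lambda_\alpha(1/3)>0$ in every cell.

\begin{definition}[Controls]
A control $\xi=(\tau,q,\Delta t)$ consists of transmissibilities $\tau_{ij}=\tau_{ji}\ge0$ whose positive entries form a connected graph on $I\cup\{0\}$, injection rates $q_\alpha\in[0,\infty)^N$ per unit pore volume, and a timestep $\Delta t>0$. The numbers $\tau_{i0}$ are the well indices. We fix a compact set $\Xi$ of controls.
\end{definition}

Since $\tau$ is part of the control, our estimates are uniform over compact ensembles of permeability fields.

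\subsection{The finite-volume residual and its solvability}

For a pressure field $p$, set $a_{ij}(p)=\tau_{ij}(p_i-p_j)^+$ for $i\in I$ and $j\in I\cup\{0\}$. Define the outflow coefficients and the upwind transport matrix by
\[
a_i(p)=\sum_{j=0}^Na_{ij}(p),\qquad
(A(p)D)_i=\frac1{\omega_i}\Bigl(a_i(p)D_i-\sum_{j\in I}a_{ji}(p)D_j\Bigr).
\]
Interior fluxes cancel on summation, so
\begin{equation}\label{eq:mass}
\sum_i\omega_i(A(p)D)_i=\sum_ia_{i0}(p)D_i.
\end{equation}
For a new state $x=(p,s)$ and an old state $x^-=(p^-,s^-)$, the residual is
\begin{equation}\label{eq:R}
R^\alpha(x,x^-;\xi)=\frac{s_\alpha-s_\alpha^-}{\Delta t}+A(p)\Lambda_\alpha(s_\alpha)-q_\alpha,
\qquad\alpha\in\{w,o,g\}.
\end{equation}
Up to invertible row operations, this is the residual of \cite{source} with constant fluid properties, no capillarity or gravity, and a standard well model.

\begin{lemma}[Pressure equation]\label{lem:pressure}
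Let $P_s(p)=A(p)\Lambda_\tot(s)$. Uniformly in $s\in\cS$ and $\xi\in\Xi$,
\begin{equation}\label{eq:mono}
\none{p-p'}\le C\none{P_s(p)-P_s(p')}\qquad(p,p'\ge0).
\end{equation}
The equation $P_s(p)=\sum_\alpha q_\alpha$ has a unique solution $p=\pi(s,\xi)\ge0$. The map $\pi$ is bounded, continuous, and uniformly Lipschitz in $s$.
\end{lemma}

\begin{proof}
Extend $P_s$ from $p\ge0$ to $\R^N$ by taking the well terms linear in $p_i$. The total flux across an edge is then a continuous piecewise linear function of $p_i-p_j$. It vanishes at $0$ and has slope at least $\tau_{ij}\Lambda_{\min}$. For $v=p-p'$, extended by $v_0=0$, connectedness and compactness of $\Xi$ give
\[
\sum_i\omega_i\bigl(P_s(p)-P_s(p')\bigr)_iv_i\ge\Lambda_{\min}\sum_{i<j}\tau_{ij}(v_i-v_j)^2\ge c\nphi{v}^2.
\]
Thus $P_s$ is continuous and strongly monotone, hence bijective, and \eqref{eq:mono} holds. Testing the equation with $v=\min\{\pi,0\}$ gives $c\nphi{v}^2\le0$, so $\pi\ge0$. Boundedness follows from \eqref{eq:mono} with $p'=0$. Continuity and the Lipschitz bound follow by taking for $p'$ the solution with other data $(s',\xi')$.
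\end{proof}

Fix $\bar p$ larger than every entry of every $\pi(s,\xi)$. The state space is $\cX=[0,\bar p]^N\times\cS$. On $\cX^2$ the residual is bounded and Lipschitz. Put
\[
f_\alpha(s)=q_\alpha-A(\pi(s,\xi))\Lambda_\alpha(s_\alpha),\qquad f=(f_o,f_g),\qquad B_\xi(s)=s-\Delta t\,f(s).
\]
Let $L_f>0$ be a Lipschitz constant of $f$ in $\none{\cdot}$, valid on all of $\Xi$. It does not involve $\Delta t$. We say that \emph{the steps are small} if $\Delta t\le1/(2L_f)$ throughout $\Xi$. In that case
\begin{equation}\label{eq:small}
\none{s-s'}\le2\none{B_\xi(s)-B_\xi(s')}.
\end{equation}

\begin{lemma}[Reduced residual and existence]\label{lem:reduce}
For $x,x^-\in\cX$ and $\xi\in\Xi$,
\begin{equation}\label{eq:equiv}
c\nphi{R(x,x^-;\xi)}\le\none{p-\pi(s,\xi)}+\none{B_\xi(s)-s^-}\le C\nphi{R(x,x^-;\xi)}.
\end{equation}
The equation $R(x,x^-;\xi)=0$ has a solution $x\in\cX$. If the steps are small, the solution is unique and is denoted by $\cF(x^-;\xi)$.
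\end{lemma}

\begin{proof}
We have $\sum_\alpha R^\alpha=P_s(p)-P_s(\pi)$ and, for oil and gas,
\[
R^\alpha=(B_\xi(s)-s^-)_\alpha/\Delta t+(A(p)-A(\pi))\Lambda_\alpha(s_\alpha).
\]
Together with \eqref{eq:mono}, these identities give \eqref{eq:equiv}.

Next, $f_w+f_o+f_g=0$ and $f_\alpha(s)\ge-Cs_\alpha$ for all three phases. Hence $s\mapsto s+hf(s)$ maps $\cS$ into itself for some $h>0$. By convexity, so does
\[
s\longmapsto\frac{hs^-+\Delta t\,(s+hf(s))}{h+\Delta t}.
\]
A Brouwer fixed point of this map solves $B_\xi(s)=s^-$. Uniqueness follows from \eqref{eq:small}.
\end{proof}

\subsection{Schedules and rollouts}

\begin{definition}[Sweeping controls and admissible schedules]\label{def:sweep}
A control is a \emph{waterflood} if $q_o=q_g=0$. A waterflood is \emph{sweeping} if $a_i(\pi(0,\xi))>0$ for every cell $i$. Fix a compact set $\Xi_\sw\subset\Xi$ of sweeping controls and an integer $n_w\ge0$. A schedule $(\xi_n)_{n\ge0}$ in $\Xi$ is \emph{admissible} if $\xi_n\in\Xi_\sw$ for all $n\ge n_w$.
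\end{definition}

The sweeping condition concerns only the water-filled reservoir, so one linear solve decides it. The first $n_w$ controls may inject gas. Afterwards the controls may switch arbitrarily within $\Xi_\sw$.

\begin{definition}[Rollout residual and error]
A \emph{true trajectory} is a sequence $x_n=(p_n,s_n)$ in $\cX$ with $R(x_{n+1},x_n;\xi_n)=0$ for all $n$. A \emph{rollout} is any sequence $\hat x_n=(\hat p_n,\hat s_n)$ in $\cX$. We write
\[
r_n=\nphi{R(\hat x_{n+1},\hat x_n;\xi_n)},\qquad\delta_n=\hat x_n-x_n.
\]
\end{definition}

Unless stated otherwise, positive constants $c,C$ depend only on the grid, the mobilities, $\bar p$, $\Xi$, $\Xi_\sw$ and $n_w$. In particular they do not depend on the horizon or on the rollout.

% ============================================================
\section{Drainage: A Common Lyapunov Norm}\label{sec:drain}
% ============================================================

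\subsection{A norm that decreases for every flow direction}

For $0<\gamma<1$ let $h_0=0$ and $h_k=1+\gamma+\dots+\gamma^{k-1}$. We use the Marcinkiewicz-type norm
\[
\cN(y)=\max_{\emptyset\ne J\subset I}\ \frac1{h_{\#J}}\sum_{i\in J}\omega_i|y_i|.
\]
A maximizing set $J$ separates large entries from small ones by a factor $\gamma$, and this forces a net flux out of $J$.

\begin{lemma}[Drainage inequality]\label{lem:drain}
Fix $0<\underline a\le\bar a$, $\mu\ge1$, and any sufficiently small $\gamma$. There is $c>0$ with the following property. Let $\xi\in\Xi$ and $\underline a\le a_i(p)\le\bar a$ for all $i$. Let $y,y^-,g,D\in[0,\infty)^N$ satisfy $k_1y_i^\mu\le D_i\le k_2y_i^\mu$ and
\[
y+\Delta t\,A(p)D\le y^-+g\quad\text{entrywise}.
\]
Then $\cN(y)+c\none{y}^\mu\le\cN(y^-)+\none{g}$.
\end{lemma}

\begin{proof}
Let $\nu=\cN(y)$ be attained at $J$, and let $k=\#J$. Comparing $J$ with the sets obtained by removing or adding one cell gives
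\[
\omega_iy_i\ge\gamma^{k-1}\nu\quad(i\in J),\qquad
\omega_jy_j\le\gamma^k\nu\quad(j\in I\setminus J).
\]
A cell of lowest pressure in $J$ sends all of its outflow outside $J$. Therefore
\[
\sum_{i\in J}\omega_i(A(p)D)_i
\ge\underline a\,k_1\Bigl(\frac{\gamma^{k-1}\nu}{\omega_{\max}}\Bigr)^\mu
-N\bar a\,k_2\Bigl(\frac{\gamma^k\nu}{\omega_{\min}}\Bigr)^\mu.
\]
For small $\gamma$ the second term is at most half of the first, for every $k$. The difference is then at least $c\nu^\mu$. Summing the hypothesis over $J$ with weights $\omega_i$ yields
\[
h_k\nu+c\,\Delta t\,\nu^\mu\le h_k\cN(y^-)+\none{g}.
\]
Divide by $h_k\in[1,N]$, and use $\nu\ge\none{y}/N$ and $\min_\Xi\Delta t>0$.
\end{proof}

\subsection{A global inequality for the coupled scheme}

By continuity and compactness there are $\zeta,\underline a,\bar a>0$ such that
\begin{equation}\label{eq:zeta}
\underline a\le a_i(\pi(s,\xi))\le\bar a\qquad(i\in I,\ \xi\in\Xi_\sw,\ \none{s}\le\zeta).
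\end{equation}
Fix $\gamma$ so that Lemma~\ref{lem:drain} holds with these bounds for both $\mu=m_o$ and $\mu=m_g$. When $\none{s}>\zeta$ some cells may be stagnant, and a second argument is needed.

\begin{proposition}[Lyapunov norm]\label{prop:lyap}
For a sufficiently large constant $K$, the norm $V(v)=\cN(v_o)+\cN(v_g)+K\none{v}$ on $\R^{2N}$ satisfies
\begin{equation}\label{eq:lyap}
V(s)+c\sum_{\alpha\in\{o,g\}}\none{s_\alpha}^{m_\alpha}\le V(s^-)+C\none{B_\xi(s)-s^-}
\end{equation}
for all $s,s^-\in\cS$ and $\xi\in\Xi_\sw$. The same holds with the sum replaced by $V(s)^m$.
\end{proposition}

\begin{proof}
Write $d=B_\xi(s)-s^-$ and $p=\pi(s,\xi)$. Let
\[
Q=\Delta t\sum_{\alpha\in\{o,g\}}\sum_ia_{i0}(p)\Lambda_\alpha(s_{\alpha,i})\ge0
\]
be the produced hydrocarbon volume. By \eqref{eq:mass},
\begin{equation}\label{eq:balance}
\none{s}+Q\le\none{s^-}+\none{d}.
\end{equation}

\textit{Step 1: States with $\none{s}\le\zeta$.}
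Apply Lemma~\ref{lem:drain} to each hydrocarbon phase, with $y=s_\alpha$, $D=\Lambda_\alpha(s_\alpha)$ and $g=|d_\alpha|$. Adding $K$ times \eqref{eq:balance} gives \eqref{eq:lyap}, for any fixed $K$.

\textit{Step 2: If $d=0$ and $Q=0$, then $s=0$.}
Call a cell $i$ \emph{active} if $a_i(p)>0$ and $s_{\alpha,i}>0$ for some $\alpha\in\{o,g\}$. Suppose an active cell exists, and take one, $i$, of lowest pressure. Choose $j$ with $a_{ij}(p)>0$. Since $Q=0$, we have $j\ne0$.

Cell $j$ receives a positive flux of phase $\alpha$. If $s_{\alpha,j}=0$, then $B_\xi(s)_{\alpha,j}<0$, contrary to $B_\xi(s)=s^-$. So $s_{\alpha,j}>0$. The pressure equation at $j$ shows that positive inflow forces $a_j(p)>0$. Thus $j$ is active and $p_j<p_i$, a contradiction.

Hence every cell with $a_i(p)>0$ contains only water. The columns of $A(p)$ for the remaining cells vanish, so $P_s(p)=P_0(p)$. By uniqueness, $p=\pi(0,\xi)$. Since $\xi$ is sweeping, all $a_i(p)$ are positive, and so $s=0$.

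\textit{Step 3: States with $\none{s}\ge\zeta$.}
The function $Q+\none{d}$ is continuous in $(s,s^-,\xi)$. By Step 2 and compactness, it is at least some $c_1>0$ on $\{\none{s}\ge\zeta\}$. There \eqref{eq:balance} gives
\[
\none{s}+c_1\le\none{s^-}+2\none{d}.
\]
Choose $K$ with $Kc_1\ge\max_{s\in\cS}\sum_{\alpha\in\{o,g\}}\bigl(\cN(s_\alpha)+\none{s_\alpha}^{m_\alpha}\bigr)$. Multiplying by $K$ gives \eqref{eq:lyap}.

The final assertion follows because $\cS$ is bounded and $m_\alpha\le m$.
\end{proof}

% ============================================================
\section{Rollout Error: Stability without Contraction}\label{sec:rollout}
% ============================================================

\subsection{The nonlinear error recursion}

Given $\kappa>0$, $z_0\ge0$ and $r_n\ge0$, define the \emph{envelope} $z_n\ge0$ and the cumulative residual $\sigma_n$ by
\begin{equation}\label{eq:env}
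z_{n+1}+\kappa z_{n+1}^m=z_n+r_n,\qquad\sigma_n=z_0+\sum_{k<n}r_k.
\end{equation}

\begin{lemma}[Properties of the envelope]\label{lem:env}
\leavevmode
\begin{enumerate}[(a)]
\item $z_n\le\sigma_n$ and $z_n\le\max\{z_0,(\sup_kr_k/\kappa)^{1/m}\}$.
\item If $z_0=0$ and $r_n\equiv\eps$, then $z_n\ge\frac12\min\{n\eps,(\eps/\kappa)^{1/m}\}$.
\item If $z_0=0$, then $\kappa^2\sum_{n=1}^Tz_n^{2m}\le\sum_{n<T}r_n^2$.
\item Suppose $u_n\ge0$ satisfies $u_{n+1}+bu_{n+1}^m\le u_n+Mr_n$ for $n\ge n_1$, where $bM^{m-1}\ge\kappa$. If $u_{n_1}\le Mz_{n_1}$, then $u_n\le Mz_n$ for all $n\ge n_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (a).} Use induction and the monotonicity of $t\mapsto t+\kappa t^m$.

\textit{Part (b).} The sequence is nondecreasing. Either $\kappa z_n^m>\eps/2$, or each of its first $n$ increments is at least $\eps/2$.

\textit{Part (c).} Multiply \eqref{eq:env} by $z_{n+1}^m$ and use $(m+1)z_{n+1}^m(z_{n+1}-z_n)\ge z_{n+1}^{m+1}-z_n^{m+1}$. Summation gives $\kappa\sum z_{n+1}^{2m}\le\sum r_nz_{n+1}^m$. Now apply Cauchy--Schwarz.

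\textit{Part (d).} The sequence $w_n=Mz_n$ satisfies $w_{n+1}+bw_{n+1}^m\ge w_n+Mr_n$, so induction applies.
\end{proof}

\subsection{The uniform-in-time bound}

\begin{theorem}[Uniform-in-time rollout bound]\label{thm:main}
There is a constant $\kappa\in(0,\frac12]$ such that the following hold for every admissible schedule.
\begin{enumerate}[(a)]
\item \emph{Small steps.} If the steps are small, every true trajectory and every rollout satisfy
\begin{equation}\label{eq:main}
\nphi{\delta_n}\le Cz_n\qquad\text{for all }n\ge0,
\end{equation}
where $z_n$ is the envelope of the residuals $r_n$, with $z_0=\nphi{\delta_0}$.
\item \emph{Arbitrary steps.} For Lebesgue-almost every $s_0\in\cS$ there is a constant $C$, depending also on $s_0$ and the schedule, with this property: for every rollout with $\hat s_0=s_0$, some true trajectory with $x_0=\hat x_0$ satisfies \eqref{eq:main}.
\end{enumerate}
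In both cases, if $\delta_0=0$ and $r_n\le\eps$ for all $n$, then $\nphi{\delta_n}\le C\min\{n\eps,\eps^{1/m}\}$.
\end{theorem}

\begin{proof}
Steps 1--5 apply to any true trajectory and any rollout, with no restriction on the timestep. Write $v_n=\hat s_n-s_n$, $e_n=\none{v_n}$ and $d_n=B_{\xi_n}(\hat s_{n+1})-\hat s_n$. By \eqref{eq:equiv}, $\none{d_n}\le Cr_n$.

Since $z_0$ and the $r_n$ are bounded, so is $\kappa z_n^{m-1}$, by Lemma~\ref{lem:env}(a). Hence
\begin{equation}\label{eq:zlow}
z_{n+1}\ge c\,(z_n+r_n).
\end{equation}
Lemmas~\ref{lem:pressure} and~\ref{lem:reduce} give $\none{\hat p_{n+1}-p_{n+1}}\le C(r_n+e_{n+1})$. In view of \eqref{eq:zlow}, it suffices to bound $e_n$ by a multiple of $z_n$.

\medskip
\textit{Step 1: The error inequality.}
Let $A=A(\pi(s_{n+1},\xi_n))$ and $\hat A=A(\pi(\hat s_{n+1},\xi_n))$. For $\alpha\in\{o,g\}$, subtracting the two balance laws gives
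\[
v_{\alpha,n+1}+\Delta t\,\hat A\,W_\alpha=v_{\alpha,n}+g_\alpha,
\]
where
\[
W_\alpha=\Lambda_\alpha(\hat s_{\alpha,n+1})-\Lambda_\alpha(s_{\alpha,n+1}),\qquad
g_\alpha=d_{\alpha,n}+\Delta t\,(A-\hat A)\Lambda_\alpha(s_{\alpha,n+1}).
\]
Corresponding entries of $W_\alpha$ and $v_{\alpha,n+1}$ have the same sign. The matrix $\hat A$ has nonnegative diagonal and nonpositive off-diagonal entries. Therefore
\begin{equation}\label{eq:kato}
|v_{\alpha,n+1}|+\Delta t\,\hat A\,|W_\alpha|\le|v_{\alpha,n}|+|g_\alpha|.
\end{equation}
The matrix $A-\hat A$ has norm at most $Ce_{n+1}$, and it acts only on the true mobility. Thus
\begin{equation}\label{eq:g}
\none{g_o}+\none{g_g}\le Cr_n+\beta_ne_{n+1},\qquad
\beta_n:=C\sum_{\alpha\in\{o,g\}}\none{s_{\alpha,n+1}}^{m_\alpha}.
\end{equation}
Summing \eqref{eq:kato} and using \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:l1}
e_{n+1}\le e_n+Cr_n+\beta_ne_{n+1}.
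\end{equation}

\textit{Step 2: The feedback is summable.}
Let $V_n=V(s_n)$. For $n\ge n_w$, Proposition~\ref{prop:lyap} gives
\[
V_{n+1}+c\beta_n\le V_n,\qquad V_{n+1}+cV_{n+1}^m\le V_n.
\]
Hence $\sum_n\beta_n\le C$. Also $V_n$ and $\beta_n$ tend to zero, uniformly over true trajectories and admissible schedules. If $m>1$ and $V_{n+1}>0$, boundedness of $V_{n+1}$ gives
\[
V_{n+1}^{1-m}-V_n^{1-m}\ge V_{n+1}^{1-m}\bigl(1-(1+cV_{n+1}^{m-1})^{1-m}\bigr)\ge c'.
\]
Consequently
\begin{equation}\label{eq:decay}
V_n\le Cn^{-1/(m-1)}\qquad(n\ge1,\ m>1).
\end{equation}

\textit{Step 3: Linear accumulation.}
Fix a constant $n_0\ge n_w$ such that $\beta_n\le\frac12$ for all $n\ge n_0$. For $m=1$ we take it large enough for Step 5 as well. Assume for now that, for some $H\ge1$,
\begin{equation}\label{eq:head}
e_n\le H\sigma_n\qquad(0\le n\le n_0).
\end{equation}
For $n\ge n_0$, \eqref{eq:l1} gives $e_{n+1}\le\exp(2\beta_n)(e_n+Cr_n)$. By Step 2,
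\begin{equation}\label{eq:linear}
e_n\le CH\sigma_n\qquad(n\ge0).
\end{equation}
Iterating \eqref{eq:zlow} shows that $\sigma_n\le Cz_n$ for $n\le n_0$. We now prove that $e_n\le CHz_n$ for all $n$.

\medskip
\textit{Step 4: The case $m>1$.}
Take $\kappa=\frac12$. Let $n_1$ be the first $n>n_0$ with $n\sigma_n^{m-1}>1$, or $n_1=\infty$ if there is none. For $n_0<n<n_1$,
\[
z_n=\sigma_n-\kappa\sum_{k=1}^nz_k^m\ge\sigma_n(1-\kappa n\sigma_n^{m-1})\ge\sigma_n/2.
\]
One more use of \eqref{eq:zlow} gives $\sigma_n\le Cz_n$ for all $n\le n_1$. For these $n$ the claim follows from \eqref{eq:linear}.

If $n_1<\infty$, then \eqref{eq:decay} and the definition of $n_1$ give $V(s_{n_1})\le C\sigma_{n_1}\le Cz_{n_1}$. Hence also
\[
V(\hat s_{n_1})\le V(s_{n_1})+Ce_{n_1}\le CHz_{n_1}.
\]
By Proposition~\ref{prop:lyap}, both $u_n=V(s_n)$ and $u_n=V(\hat s_n)$ satisfy $u_{n+1}+cu_{n+1}^m\le u_n+Cr_n$ for $n\ge n_1$. Since $m>1$, Lemma~\ref{lem:env}(d) applies with $M$ a large constant multiple of $H$. Thus $e_n\le C(V(s_n)+V(\hat s_n))\le CHz_n$ for $n\ge n_1$.

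\medskip
\textit{Step 5: The case $m=1$.}
We show that, if $n_0$ is large enough,
\begin{equation}\label{eq:mone}
V(v_{n+1})+c\,e_{n+1}\le V(v_n)+Cr_n\qquad(n\ge n_0).
\end{equation}
Suppose first that $\none{\hat s_{n+1}}\le\zeta$. Assumption~\ref{ass:corey} gives $k_1|v_{\alpha,n+1}|\le|W_\alpha|\le k_2|v_{\alpha,n+1}|$. So Lemma~\ref{lem:drain} applies to \eqref{eq:kato}, by \eqref{eq:zeta}. Use \eqref{eq:g} and add $K$ times \eqref{eq:l1}. This gives \eqref{eq:mone} with an extra term $C\beta_ne_{n+1}$ on the right, which is absorbed when $n_0$ is large.

Suppose next that $\none{\hat s_{n+1}}>\zeta$. Apply \eqref{eq:lyap} to the rollout and use the triangle inequality for $V$:
\[
V(v_{n+1})+c_2\none{\hat s_{n+1}}\le V(v_n)+Cr_n+V_n+V_{n+1}.
\]
For large $n_0$ we have $V_n+V_{n+1}\le c_2\zeta/2$ and $\none{s_{n+1}}\le\zeta$. The latter implies $e_{n+1}\le2\none{\hat s_{n+1}}$, and \eqref{eq:mone} follows again.

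Now \eqref{eq:mone} gives $(1+\kappa)V(v_{n+1})\le V(v_n)+Cr_n$ for a constant $\kappa\in(0,\frac12]$. Lemma~\ref{lem:env}(d), started at $n_0$, yields $e_n\le CHz_n$.

\medskip
It remains to establish \eqref{eq:head}.

\medskip
\textit{Step 6: Part (a).}
By \eqref{eq:small}, $e_{n+1}\le2(e_n+Cr_n)$. Also $e_0\le Cz_0$. So \eqref{eq:head} holds with $H=C2^{n_0}$.

\medskip
\textit{Step 7: Part (b).}
Extend each $B_{\xi_n}$ to a Lipschitz self-map of $\R^{2N}$, and put $\Phi_n=B_{\xi_0}\circ\dots\circ B_{\xi_{n-1}}$. We use a consequence of Rademacher's theorem and the area formula \cite[Chapter 3]{eg}. For a Lipschitz self-map of Euclidean space, the points where it is not differentiable, or has singular derivative, have an image of measure zero. Take $s_0$ outside these null sets for $\Phi_1,\dots,\Phi_{n_0}$.

We claim that, for some $H$, every rollout with $\hat s_0=s_0$ satisfies \eqref{eq:head} relative to some true trajectory starting at $\hat x_0$. Suppose not, and let $\hat x^{(j)}$ be a counterexample for $H=j$. The initial pressure enters neither $R$ nor $e_n$, so we may take it independent of $j$. Pass to a subsequence along which $\hat x^{(j)}_n$ converges for each $n\le n_0$.

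Let $n'\le n_0$ be the largest index with $\lim_j\sigma^{(j)}_{n'}=0$. It exists because $\sigma_0=0$. The limits $x_0,\dots,x_{n'}$ solve the scheme, and Lemma~\ref{lem:reduce} extends them to a true trajectory. For $1\le n\le n'$ we have $\Phi_n(s_n)=s_0$, and telescoping gives
\[
\none{\Phi_n(\hat s^{(j)}_n)-s_0}\le C\sum_{k<n}\none{d^{(j)}_k}\le C\sigma^{(j)}_n.
\]
The map $\Phi_n$ has an invertible derivative at $s_n$, and $\hat s_n^{(j)}\to s_n$. Hence $e^{(j)}_n\le C'\sigma^{(j)}_n$ for large $j$, with $C'$ independent of $j$. For $n'<n\le n_0$ such a bound holds because $e^{(j)}_n$ is bounded and $\sigma^{(j)}_n$ has a positive limit. For large $j$ this contradicts the choice of $\hat x^{(j)}$.

The last assertion of the theorem follows from Lemma~\ref{lem:env}(a).
\end{proof}

\begin{corollary}[One-step error and covariate shift]\label{cor:onestep}
Let the steps be small. Let $\cG$ be a measurable operator with values in $\cX$ such that $\nphi{\cG(x;\xi)-\cF(x;\xi)}\le\eps$ on $\cX\times\Xi$. For every admissible schedule, its rollout from $\hat x_0=x_0$ satisfies
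\[
\nphi{\delta_n}\le C\min\{n\eps,\eps^{1/m}\}\qquad(n\ge0).
\]
For random initial states and admissible schedules, the same bound holds for the Wasserstein-2 distance between the laws of $\hat x_n$ and $x_n$.
\end{corollary}

\begin{proof}
Since $R$ is Lipschitz and $R(\cF(\hat x_n;\xi_n),\hat x_n;\xi_n)=0$, we have $r_n\le C\eps$. Apply Theorem~\ref{thm:main}(a), and use $(\hat x_n,x_n)$ as a coupling.
\end{proof}

For comparison, \cite[Theorem 4.1]{source} gives $\eps(L^n-1)/(L-1)$, where $L$ is the Lipschitz constant of $\cG$. Here $L$ plays no role.

% ============================================================
\section{Lower Bounds: Sharpness and Necessity}\label{sec:sharp}
% ============================================================

Choose $\alpha\in\{o,g\}$ with $m_\alpha=m$. Let $\mathbf 1_\alpha\in\cS$ be the state in which phase $\alpha$ fills the reservoir, and put $\Omega=\sum_i\omega_i$.

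\subsection{The envelope is attained}

\begin{theorem}[Sharpness for every residual history]\label{thm:sharp}
Let $\eps_n\in[0,1]$, and let $z_n$ be their envelope with $z_0=0$. Take $\kappa=\frac12$ if $m>1$, and take $\kappa$ to be a sufficiently large constant if $m=1$. For every $x_0$ and every admissible schedule there is a rollout from $x_0$ with
\[
r_n\le\eps_n,\qquad\none{\hat s_n}\ge cz_n\qquad(n\ge0).
\]
Relative to any true trajectory from $x_0$, it has the following properties.
\begin{enumerate}[(a)]
\item If $s_0=0$ and $n_w=0$, then $\nphi{\delta_n}\ge cz_n$ for all $n$.
\item If $\eps_n\equiv\eps$, then $\liminf_n\nphi{\delta_n}\ge c\,\eps^{1/m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a constant $\vartheta\in(0,1]$, let $\hat x_{n+1}$ be an exact step from the perturbed saturation
\begin{equation}\label{eq:perturb}
(1-\vartheta\eps_n)\hat s_n+\vartheta\eps_n\mathbf 1_\alpha\in\cS.
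\end{equation}
By \eqref{eq:equiv}, $r_n\le\eps_n$ when $\vartheta$ is small. Put $u_n=\none{\hat s_{\alpha,n}}$. From \eqref{eq:mass} and $\Lambda_\alpha(t)\le k_2t^m$,
\[
u_{n+1}+C_1u_{n+1}^m\ge u_n+\vartheta\eps_n(\Omega-u_n).
\]
If $u_n>\Omega/2$, this forces $u_{n+1}\ge c$. So, for a larger constant $C_2$ independent of $\vartheta$, in all cases
\[
u_{n+1}+C_2u_{n+1}^m\ge u_n+\vartheta'\eps_n,\qquad\vartheta'=\vartheta\Omega/2.
\]
We may arrange $C_2(\vartheta')^{m-1}\le\kappa$, by decreasing $\vartheta$ if $m>1$ and by the choice of $\kappa$ if $m=1$. Induction then gives $u_n\ge\vartheta'z_n$.

In case (a), $s_n\equiv0$ by \eqref{eq:balance}. In case (b), $s_n\to0$ by Proposition~\ref{prop:lyap}, and Lemma~\ref{lem:env}(b) applies.
\end{proof}

\subsection{The sweeping condition is necessary}

\begin{proposition}[Drift in a stagnant cell]\label{prop:stagnant}
Apply at every step a waterflood control $\xi$ that is not sweeping, and let $s_0=0$. For every $\eps>0$ there is a rollout from $x_0$ with $r_n\le C\eps$ for all $n$ and $\sup_n\nphi{\delta_n}\ge c$.
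\end{proposition}

\begin{proof}
Let $p=\pi(0,\xi)$ and choose $i$ with $a_i(p)=0$. For $n\ge1$ let $\hat p_n=p$, let cell $i$ have oil saturation $\min\{1,n\eps\}$, and fill the remaining pore space with water. Column $i$ of $A(p)$ vanishes, so the flux and source terms in \eqref{eq:R} cancel. Only the accumulation term remains, and $r_n\le C\eps$. The true trajectory has $s_n\equiv0$ by \eqref{eq:balance}, while the predicted cell fills with oil.
\end{proof}

Thus, for a compact set of waterflood controls with small steps, the residual controls the error uniformly in time, initial state and schedule \emph{if and only if} every control in the set is sweeping.

\subsection{Comparison with the contraction bound}

\begin{proposition}[Accurate operators barely contract]\label{prop:nocontr}
Let $m>1$, let the steps be small, and fix $\xi\in\Xi_\sw$ and any norm $\|\cdot\|$. Suppose $\cG:\cX\to\cX$ is $\rho$-Lipschitz with $\rho<1$, and $\sup_\cX\|\cG-\cF(\cdot;\xi)\|\le\eps$ for some $\eps\in(0,1]$. Then
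\[
\frac{\eps}{1-\rho}\ge c\,\eps^{1/m},
\]
where $c$ depends also on the norm. In particular, $\cF(\cdot;\xi)$ is not a contraction in any norm.
\end{proposition}

\begin{proof}
For $t\in[0,1]$ let $x^t=(\pi(t\mathbf 1_\alpha,\xi),t\mathbf 1_\alpha)$. We have $\none{B_\xi(t\mathbf 1_\alpha)-t\mathbf 1_\alpha}\le Ct^m$. By \eqref{eq:small} and Lemma~\ref{lem:pressure}, $\|\cF(x^t;\xi)-x^t\|\le Ct^m$. Hence
\[
\|x^t-x^0\|\le\rho\|x^t-x^0\|+2\eps+Ct^m.
\]
Since $\|x^t-x^0\|\ge ct$, the choice $t=\eps^{1/m}$ proves the inequality. If $\cF$ were a contraction, we could take $\cG=\cF$ and let $\eps\to0$, which is impossible for $m>1$.
\end{proof}

So for $m>1$ and uniform one-step error $\eps$, Corollary~\ref{cor:onestep} implies the bound $\eps/(1-\rho)$ of \cite[Theorem 6.7]{source}, up to a constant, whenever that bound applies. It also covers operators that do not contract.

% ============================================================
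\section{PINO: Optimal Rates in the Physics Weight}\label{sec:pino}
% ============================================================

\subsection{The objective and its minimizers}

Let $\{\cG_\theta\}$ be any family of measurable operators with values in the state space, rolled out from $\hat x_0=x_0$. The initial state, schedule and labels may have any joint law, including an empirical one.

\begin{definition}[Closed-loop PINO loss]
For a horizon $T$, put
\[
\eps_R(\theta)^2=\E\,\frac1T\sum_{n<T}r_n^2,\qquad
\cE(\theta)^2=\E\,\frac1T\sum_{n=1}^T\nphi{\delta_n}^2,\qquad
\eta=\inf_\theta\eps_R(\theta).
\]
Given bounded data losses $\ell_n$ that are $L_\ell$-Lipschitz in the state, the objective is
\[
\cL_{\mathrm{PINO}}(\theta)=\E\,\frac1T\sum_{n=1}^T\ell_n(\hat x_n)+\lambda_R\,\eps_R(\theta)^2.
\]
\end{definition}

The labels entering $\ell_n$ may be noisy, biased or missing. The error $\cE$ is always measured against the true trajectory. We consider two settings.
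\begin{enumerate}[(I)]
\item The scheme \eqref{eq:R}, with small steps and admissible schedules.
\item Any residual and time-advance map such that $\nphi{y-\cF(x;\xi)}\le\alpha_0^{-1}\nphi{R(y,x;\xi)}$ for some $\alpha_0>0$, and $\cF$ is $\rho_\cF$-Lipschitz with $\rho_\cF<1$. Here we set $m=1$.
\end{enumerate}
Setting (II) consists of the coercivity and dissipativity hypotheses of \cite{source}, in the form in which they are used in the proof of Theorem 6.5 there. In this section constants may also depend on $L_\ell$, $\alpha_0$ and $\rho_\cF$.

\begin{theorem}[Residual and rollout error of PINO minimizers]\label{thm:pino}
In either setting, let $\psi_T(t)=\min\{Tt,t^{1/m}\}$. The following hold with constants independent of $T$, $\lambda_R$ and the family $\{\cG_\theta\}$.
\begin{enumerate}[(a)]
\item \emph{Certificate.} Every $\theta$ satisfies $\cE(\theta)\le C\psi_T(\eps_R(\theta))$.
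\item \emph{Rates.} For every $\lambda_R>0$, every minimizer $\hat\theta$ satisfies
\begin{align*}
\eps_R(\hat\theta)&\le2\eta+C\min\bigl\{T/\lambda_R,\ \lambda_R^{-m/(2m-1)}\bigr\},\\
\cE(\hat\theta)&\le C\psi_T(\eta)+C\min\bigl\{T^2/\lambda_R,\ \lambda_R^{-1/(2m-1)}\bigr\}.
\end{align*}
\item \emph{Sharpness.} In setting (I) with $n_w=0$, there are an initial state, a data loss and a family with $\eta=0$ for which both bounds in (b) are attained up to constants, for all $T\ge1$ and $\lambda_R\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (a).}
In setting (I), Theorem~\ref{thm:main}(a), Lemma~\ref{lem:env}(a) and Cauchy--Schwarz give $\cE\le CT\eps_R$. Jensen's inequality and Lemma~\ref{lem:env}(c) give
\[
\cE^{2m}\le C\,\E\,\frac1T\sum_{n=1}^Tz_n^{2m}\le C\eps_R^2.
\]
In setting (II), $\nphi{\delta_{n+1}}\le\rho_\cF\nphi{\delta_n}+r_n/\alpha_0$. Young's convolution inequality gives the standard bound $\cE\le\eps_R/(\alpha_0(1-\rho_\cF))$.

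\textit{Part (b).}
Put $t_*=\min\{T/\lambda_R,\lambda_R^{-m/(2m-1)}\}$. This is the positive solution of $\psi_T(t)=\lambda_Rt^2$, so
\[
\psi_T(t_*)=\lambda_Rt_*^2=\min\{T^2/\lambda_R,\lambda_R^{-1/(2m-1)}\}.
\]
The data terms at $\theta$ and $\hat\theta$ differ by at most $L_\ell(\cE(\theta)+\cE(\hat\theta))$. Write $\hat\eps=\eps_R(\hat\theta)\ge\eta$. Use minimality and part (a), and let $\eps_R(\theta)\to\eta$. This gives
\[
\lambda_R(\hat\eps^2-\eta^2)\le C\psi_T(\hat\eps).
\]
If $\hat\eps>2\eta$, then $\lambda_R\hat\eps^2\le C\min\{T\hat\eps,\hat\eps^{1/m}\}$, so $\hat\eps\le Ct_*$. This proves the first bound. The second follows from (a), since $\psi_T$ is increasing and subadditive.

\textit{Part (c).}
Take $s_0=0$ and $\ell_n(x)=\none{s_w}=\Omega-\none{s}$, the absolute loss for the incorrect label $s_w=0$. For $\theta\in[0,1]$ let $\cG_\theta$ be the perturbed step \eqref{eq:perturb} with $\eps_n\equiv\theta$. Then $\cG_0=\cF$, so $\eta=0$. A minimizer exists by continuity.

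Theorem~\ref{thm:sharp} and Lemma~\ref{lem:env}(b) give $\eps_R(\theta)\le\theta$ and $\none{\hat s_n}\ge c\,(n/T)\psi_T(\theta)$ for $n\le T$. For $b\in(0,1]$, concavity of $\psi_T$ yields
\[
\cL_{\mathrm{PINO}}(bt_*)-\Omega\le-c\,\psi_T(bt_*)+\lambda_Rb^2t_*^2\le(b^2-cb)\,\psi_T(t_*).
\]
Choose $b$ to be a small constant. Every minimizer must then have $\E\,T^{-1}\sum_{n=1}^T\none{\hat s_n}\ge c\,\psi_T(t_*)$. Since $s_n\equiv0$, this gives $\cE(\hat\theta)\ge c\,\psi_T(t_*)$. By (a), $\psi_T(\hat\eps)\ge c\,\psi_T(t_*)$. Finally, $\psi_T(bt)\le b^{1/m}\psi_T(t)$ for all $b\le1$, so $\hat\eps\ge ct_*$.
\end{proof}

\begin{remark}[Comparison of rates]
The argument of \cite{source} uses the residual rate $\lambda_R^{-1/2}$ and requires $\lambda_R$ to exceed a threshold. Our exponent $m/(2m-1)$ is larger than $1/2$ for every $m$, and there is no threshold. In setting (II), the residual and the root-mean-square rollout error are both $O(\eta+\lambda_R^{-1})$, uniformly in $T$.
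\end{remark}

\subsection{The spectral bound revisited}

\begin{remark}[A small residual does not bound the Jacobian]
Theorem 6.5 of \cite{source} allows any class of $C^1$ operators, with a constant that does not depend on the class. No such estimate follows from coercivity and dissipativity. On $[-1,1]$ take $R(x,x^-)=2x-x^-$, so that $\cF(x)=x/2$. Let the class consist of the single map $\cG(x)=x/2+h\sin(x/h^2)$, where $0<h\le\frac12$. It is the minimizer for every $\lambda_R$, and its residual is at most $2h$. Yet $\cG'(0)=\frac12+\frac1h$.
\end{remark}

Uniform smoothness and coverage of the state space restore a spectral bound.

\begin{corollary}[Spectral stability for smooth classes]\label{cor:spectral}
In setting (II), let the state space be a compact convex body in $\R^d$, and let the control be fixed. Suppose that $x_0$ has a density bounded below by a positive constant. Suppose also that $\cF$ and the $\cG_\theta$ are time-independent and uniformly bounded in $C^k$, where $k\ge2$. Then every minimizer satisfies
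\[
\sup_x\|D_x\cG_{\hat\theta}(x)\|_{\mathrm{op},\phi}\le\rho_\cF+C'\,(\eta+\lambda_R^{-1})^{\frac{k-1}{k+d/2}},
\]
and the same bound holds for the spectral radius. Here $C'$ depends also on $T$, $k$, the body, and the density and $C^k$ bounds. The exponent exceeds $\frac12$ when $k>2+d/2$, and tends to $1$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Let $u=\cG_{\hat\theta}-\cF$. The first step of the rollout gives $\|u\|_{L^2}^2\le C\,\E r_0^2\le CT\eps_R(\hat\theta)^2$. The Gagliardo--Nirenberg inequality \cite{nirenberg} on a bounded Lipschitz domain states that
\[
\|Du\|_{L^\infty}\le C\|u\|_{L^2}^{\chi}\|u\|_{C^k}^{1-\chi},\qquad\chi=\frac{k-1}{k+d/2}.
\]
Combine it with Theorem~\ref{thm:pino}(b) for $m=1$ and with $\|D_x\cF\|_{\mathrm{op},\phi}\le\rho_\cF$.
\end{proof}

% ============================================================
\section{Conclusion}
% ============================================================

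\textbf{Stability (Sections~\ref{sec:drain} and~\ref{sec:rollout}).}
For the capillary-free three-phase scheme under admissible schedules, the closed-loop residual controls the rollout error for all time. The geometric recursion of the contractive theory is replaced by $z_{n+1}+\kappa z_{n+1}^m=z_n+r_n$.

\textbf{Sharpness (Section~\ref{sec:sharp}).}
The long-time error $\eps^{1/m}$ is determined by the Corey exponent and cannot be improved. A single stagnant cell destroys uniform-in-time control.

\textbf{Training (Section~\ref{sec:pino}).}
The optimal horizon-independent residual rate in the physics weight is $\lambda_R^{-m/(2m-1)}$. The corresponding rollout rate is $\lambda_R^{-1/(2m-1)}$.

\textbf{Scope.}
These results answer the non-coercive question of \cite{source} for the scheme \eqref{eq:R}, but not for the full black-oil model. The constants depend on the grid and come in part from compactness, so we make no numerical claim about a field model. The residual must be small over the whole horizon on which the surrogate is used.

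Three problems remain open:
(a) gravity, compressibility, and oil mobilities that depend on two saturations;
(b) alternating water and gas injection continued indefinitely;
(c) conditions under which the constants stay bounded as the grid is refined.

\end{document}
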